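# On the last iterate of the inertial Krasnosel'skiĭ–Mann iteration with variable parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Krasnosel'skiĭ–Mann iteration for a non-expansive operator in a real Hilbert space when the parameters need not be monotone or convergent. We assume that they satisfy a weighted Hardy inequality. This inequality is equivalent to a strict form of contractivity of the scheme, and it holds from some index on under the conditions of Dong and Luo and of Maulén, Fierro, and Peypouquet. Under it, we prove that the residual, augmented by a momentum term, never exceeds a fixed multiple of any of its earlier values. For operators with a fixed point, the last iterate then has residual $O((1+\Sigma_n)^{-1/2})$, where $\Sigma_n$ is a weighted version of $\sum_{k\le n}\alpha_k(1-\alpha_k)$. For every admissible choice of parameters, this is the exact worst-case order, and weak convergence to a fixed point holds for all such operators if and only if $\Sigma_n\to\infty$.

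**Keywords.** Hardy inequality; Inertial factors; Krasnosel'skiĭ–Mann iteration; Last-iterate rate; Weak convergence.

## 1. Introduction

Let $T$ be a non-expansive operator on a real Hilbert space, with a fixed point. Two facts about the Krasnosel'skiĭ–Mann (KM) iteration [1, 2]
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kT(x_k)$$
hold however the coefficients $\alpha_k\in[0,1]$ vary. First, it converges weakly to a fixed point if $\sum\alpha_k(1-\alpha_k)=\infty$ [3, 4]. Second, its last iterate satisfies
$$\|T(x_{n+1})-x_{n+1}\|\le \operatorname{dist}(x_0,\operatorname{Fix}T)\Big(\sum_{k=0}^n\alpha_k(1-\alpha_k)\Big)^{-1/2};\tag{1.1}$$
see [5, Proposition 11], and [6] for the little-$o$ version. Both facts rest on the monotonicity of the residual $\|T(x_k)-x_k\|$.

This monotonicity is lost in the inertial KM iteration
$$y_k=x_k+t_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\alpha_k)y_k+\alpha_kT(y_k),\qquad k=0,1,\ldots,\tag{1.2}$$
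which goes back to Alvarez and Attouch [7] and Maingé [8]. Convergence conditions that do not involve the iterates were given by Boţ, Csetnek, and Hendrich [9], Dong [10], Maulén, Fierro, and Peypouquet [11], Dong and Luo [12], and Cortild and Peypouquet [13]. They require non-decreasing inertial factors $t_k$ and coefficients bounded away from $0$ and $1$. Attouch and Cabot [14] gave conditions of another kind, which allow $t_k\to1$ and $\alpha_k\to0$.

For non-expansive operators, the rates in [11, 13] concern the smallest of the first $n$ residuals. With constant parameters, one can reach the last iterate by comparing the sequence with its own shift. With variable parameters, the shifted sequence solves a different recursion, and this argument is unavailable. To our knowledge, neither the divergent-series theorem nor (1.1) has been extended to (1.2) with unrestricted coefficients and inertial factors free of the iterates.

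In this paper, we extend both. We assume that the weights
$$w_k:=1+t_{k+1}+t_{k+1}t_{k+2}+\cdots$$
are finite and that the parameters satisfy the Hardy inequality (H) of Section 3 with a margin $\delta>0$. Put $\Sigma_n:=\sum_{k=0}^nw_k\alpha_k(1-\alpha_k)$. For $x_{-1}=x_0$, we prove that
$$\|T(x_{n+1})-x_{n+1}\|\le\frac{C}{\delta^2}\,\frac{\operatorname{dist}(x_0,\operatorname{Fix}T)}{\sqrt{1+\Sigma_n}},\tag{1.3}$$
where $C$ is an absolute constant. Under (H), plane rotations give a lower bound of the same order, and $\Sigma_n\to\infty$ is necessary and sufficient for weak convergence to a fixed point for all $T$ that have one.

For instance, these results apply to every sequence $\alpha_k\in(0,1]$ and all factors
$$0\le t_{k+1}\le\tfrac14\min\{1,\alpha_k^{-1}-1\}.$$
They also apply to $\alpha_k\equiv1/2$ with any factors satisfying $0\le t_k\le t<1/3$. We further identify the limit of the residuals when $T$ has no fixed point, assuming (H) and $\inf_k w_k\alpha_k(1-\alpha_k)>0$. Our results concern (1.2) itself. Schemes with a correction term or two different extrapolations can attain the faster order $1/n$ [15, 16].

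The proof splits the residual sequence into a smooth part and a remainder by solving an auxiliary least-squares problem, and applies the Hardy inequality to the slopes of the first and to the second. The weights $w_k$ are those of [14]. Combining the inequalities for many pairs of iterates is the principle behind Zames–Falb multipliers [17] and performance estimation [18]. Our multipliers are non-negative by the star–mesh transformation of electrical networks [19].

## 2. Preliminaries

Throughout, $\mathscr H$ is a real Hilbert space and $T:\mathscr H\to\mathscr H$ is non-expansive, that is, $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y$. The parameters satisfy $t_k\ge0$ and $0<\alpha_k\le1$. A *run* is a sequence generated by (1.2) from some $x_{-1},x_0$. It starts *at rest* if $x_{-1}=x_0$. A fixed point of $T$ is a constant run. The letters $C,c$ denote positive absolute constants, which may change from line to line.

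We use three known facts.

- **(F1)** If $T(y_k)-y_k\to0$, then all weak cluster points of $\{y_k\}$ are fixed points. If $\operatorname{Fix}T\neq\emptyset$, $\|v_k-z\|$ converges for each $z\in\operatorname{Fix}T$, and all weak cluster points of $\{v_k\}$ are fixed points, then $\{v_k\}$ converges weakly to a fixed point (Browder and Opial; see [20]).
- **(F2)** A non-expansive map from a subset of $\mathscr H$ into $\mathscr H$ has a non-expansive extension to $\mathscr H$ (Kirszbraun; see [20]).
- **(F3)** The closure of the range of $T-I$ is convex [21].

We also recall the two earlier conditions with which we compare ours. Write $s_k:=\alpha_k^{-1}-1$ and let $\varepsilon>0$. Both conditions include or imply
$$t_k\le t_{k+1},\qquad \lim t_k<1,\qquad 0<\inf\alpha_k\le\sup\alpha_k<1.\tag{2.1}$$
The convergence condition in [11] is
$$t_k(1+t_k)+s_kt_k(1-t_k)\le s_{k-1}(1-t_{k-1})-\varepsilon.\tag{2.2}$$
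The main bound in [12, (3.3)] is equivalent to
$$\big((\vartheta^{-1}-1)s_k+1\big)t_k^2+t_k\le(1-\vartheta)s_{k-1}-\varepsilon,\tag{2.3}$$
where $\vartheta\in(0,1)$ is fixed.

## 3. Main Results

We begin with an explicit algorithm covered by our analysis. Its parameters may be chosen during the run, by any rule.

> **Algorithm 1.** An inertial KM iteration with freely varying parameters
>
> **Step 0.** Fix $t\in(0,1)$, $\delta\in(0,1)$, and $x_{-1}=x_0\in\mathscr H$. Put $t_0:=0$ and $k:=0$.
>
> **Step 1.** Pick any $\alpha_k\in(0,1]$ and compute $y_k,x_{k+1}$ by (1.2). Pick any $t_{k+1}\in[0,t]$ with
> $$\frac{\alpha_kt_{k+1}}{1-t+t_{k+1}}\le(1-\delta)\frac{(1-t)^2}{1+t}(1-\alpha_k).\tag{3.1}$$
> Increase $k$ by one and repeat Step 1.

In the general case, we always suppose that all $w_k$ are finite. Then $w_k=1+t_{k+1}w_{k+1}$. Set
$$h_k:=w_k\alpha_k,\qquad q_k:=1-w_k^{-1},\qquad p_k:=q_kh_k=h_k-\alpha_k,\qquad \pi_k:=h_k(1-\alpha_k),$$
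so that $\Sigma_n=\pi_0+\cdots+\pi_n$. Our assumption is the following.

**Assumption (H).** There is $\delta\in(0,1]$ such that, for every finitely supported real sequence $\{a_k\}$, the sequence defined by $b_0=0$ and $b_{k+1}=t_kb_k+\alpha_ka_k$ satisfies
$$\sum_kw_kt_k(1+t_k)\,b_k^2\le(1-\delta)\sum_k\pi_ka_k^2 .$$

Without inertia, (H) holds with $\delta=1$. Taking $a_k=0$ for $k<i$ shows that (H) passes, with the same $\delta$, to the parameters with indices $k\ge i$.

For a run, define
$$r_k:=T(y_k)-y_k,\qquad g_k:=t_kw_k(x_k-x_{k-1}),\qquad v_k:=x_k+g_k,\qquad e_k:=q_kg_k.$$
Since $w_k(x_{k+1}-x_k)=g_k+h_kr_k$, the iteration becomes
$$v_{k+1}=v_k+h_kr_k,\qquad g_{k+1}=q_kg_k+p_kr_k,\qquad y_k=v_k-e_k.\tag{3.2}$$

The next two propositions explain what (H) means and how to check it. They are proved in the Appendix. The first is analogous to the link between algebraic stability and contractivity for Runge–Kutta methods [22].

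**Proposition 3.1.** *Assumption (H) holds with margin $\delta$ if and only if, for all $\mathscr H$, all non-expansive $T$, and all $n$, any two runs started at rest satisfy*
$$\|v_{n+1}-v_{n+1}'\|^2+\delta\sum_{k=0}^n\pi_k\|r_k-r_k'\|^2\le\|x_0-x_0'\|^2.\tag{3.3}$$

**Proposition 3.2.**

1. *If $t_k\le t<1$ and (3.1) holds for all $k$, then (H) holds with margin $\delta$.*
2. *If $\alpha_k\le(1-\delta)/(2w_k^2)$ for all $k$, then (H) holds with margin $\delta$.*
3. *If (2.1) holds together with (2.2) or (2.3), then, for some $k_0$, the parameters with indices $k\ge k_0$ satisfy (H).*

We need some notation for sequences $a=\{a_k\}$ in $\mathscr H$. Let
$$|a|_\pi^2:=\sum_k\pi_k\|a_k\|^2,\qquad |a|_p^2:=\sum_k p_k\|a_k\|^2 .$$
For $j<k$, let $P_{jk}:=q_{j+1}\cdots q_{k-1}$, with empty products equal to $1$. Define
$$(\mathcal Ra)_k:=\sum_{j<k}P_{jk}p_ja_j,\qquad (Sa)_k:=a_k+2\sum_{j<k}h_ja_j-2q_k(\mathcal Ra)_k .$$
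Thus $(\mathcal Ra)_0=0$ and $(\mathcal Ra)_{k+1}=q_k(\mathcal Ra)_k+p_ka_k$. For finitely supported $a$, put
$$Q(a):=\sum_kh_k(1-h_k)\|a_k\|^2-2\sum_kp_k\langle a_k,(\mathcal Ra)_k\rangle .$$
Expanding the square gives
$$\sum_kh_k\langle a_k,(Sa)_k\rangle=\Big\|\sum_kh_ka_k\Big\|^2+Q(a).\tag{3.4}$$
Finally, $a^n$ denotes the truncated sequence $(a_0,\ldots,a_n,0,0,\ldots)$.

**Lemma 3.1.** *(i) For finitely supported $a$, we have $Q(a)\le|a|_\pi^2$. Assumption (H) holds if and only if $Q(a)\ge\delta|a|_\pi^2$ for all such $a$.*

*(ii) Denote the differences between two runs by hats, and put $\gamma_k:=q_0\cdots q_{k-1}\hat g_0$. Then*
$$\|\hat v_{n+1}\|^2+Q(\hat r^n)=\|\hat v_0\|^2+2\sum_{k=0}^np_k\langle\hat r_k,\gamma_k\rangle-\sum_{k=0}^nh_k\big(\|y_k-y_k'\|^2-\|T(y_k)-T(y_k')\|^2\big).\tag{3.5}$$

*Proof.* (i) Define $b$ from $a$ as in (H). As in (3.2), we have $(\mathcal Ra)_k=t_kw_kb_k$ and $(\mathcal Ra)_k+h_ka_k=w_kb_{k+1}$. Since $\pi_k-h_k(1-h_k)=q_kh_k^2$,
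$$|a|_\pi^2-Q(a)=\sum_kq_k\big(\|(\mathcal Ra)_k+h_ka_k\|^2-\|(\mathcal Ra)_k\|^2\big)=\sum_kw_k(w_k-1)\big(\|b_{k+1}\|^2-t_k^2\|b_k\|^2\big).$$
For $k\ge1$, the coefficient of $\|b_k\|^2$ is
$$w_{k-1}(w_{k-1}-1)-t_k^2w_k(w_k-1)=w_kt_k(1+t_k).$$
The boundary term of the partial sums tends to zero, because $w_nb_{n+1}=\sum_{j>n}b_j\to0$ for $n$ beyond the support of $a$. Hence
$$|a|_\pi^2-Q(a)=\sum_kw_kt_k(1+t_k)\|b_k\|^2 .$$
This proves (i), since (H) extends to vector sequences by taking coordinates.

(ii) By (3.2), $\hat g=\mathcal R\hat r+\gamma$ and $2\hat y_k+\hat r_k=2\hat v_0+(S\hat r)_k-2q_k\gamma_k$. Moreover,
$$\langle\hat r_k,2\hat y_k+\hat r_k\rangle=\|T(y_k)-T(y_k')\|^2-\|y_k-y_k'\|^2.$$
Multiply by $h_k$, sum over $k\le n$, and use (3.4). □

Next, set
$$m_k:=\sum_{j<k}P_{jk}p_j,\qquad G_k:=q_km_k,\qquad \mu_k:=h_k+G_k-G_{k+1}.$$
Since $m_{k+1}=G_k+p_k$, we have $\mu_k=\alpha_k+(1-q_{k+1})m_{k+1}>0$. The numbers $\mu_k$ are the increments $y_{k+1}-y_k$ of a run started at rest for the translation $T(x)=x+1$ on $\mathbb R$.

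**Lemma 3.2.** *Under (H), we have $p_k\le\pi_k\le h_k\le1$ and*
$$\sum_{j<k}P_{jk}h_j\le C,\qquad\sum_{k>j}P_{jk}h_k\le C,\qquad\sum_{j<k}P_{jk}\mu_j\le C.\tag{3.6}$$
*Consequently, $G_k\le m_k\le C$, and every sequence $a$ satisfies*
$$|\mathcal Ra|_p\le C|a|_p,\qquad \sup_k\|(\mathcal Ra)_k\|\le C|a|_p.\tag{3.7}$$

*Proof.* Let $a$ be the indicator of $\{j,\ldots,k\}$ and let $A:=h_j+\cdots+h_k$. Then
$$0\le Q(a)=A-\sum_{i=j}^kh_i^2-2\sum_{j\le i<l\le k}q_i\cdots q_l\,h_ih_l\le A-q_j\cdots q_kA^2.$$
For $j=k$, the first inequality gives $h_k\le1$. Hence $q_k=1-\alpha_k/h_k\le1-\alpha_k$, and so $p_k\le\pi_k$. In general, we obtain $q_j\cdots q_k\le1/A$.

Put $\tau_k:=\sum_{j<k}h_j$. The $h$-sum over $\{j+1,\ldots,k-1\}$ is at least $\tau_k-\tau_j-1$. Split this set into consecutive blocks with $h$-sums in $[2,3)$ and a remainder with $h$-sum below $2$. There are at least $(\tau_k-\tau_j-3)/3$ blocks, and the product of the $q_i$ over each block is at most $1/2$. Therefore
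$$P_{jk}\le2\cdot2^{-(\tau_k-\tau_j)/3}.$$
Comparison with $\int_0^\infty2^{-s/3}\,ds$ gives the first two bounds in (3.6), and hence $G_k\le m_k\le C$. The third follows in the same way, since $\mu_j+\cdots+\mu_{k-1}\le\tau_k-\tau_j+C$.

Finally, the Cauchy–Schwarz inequality gives $\|(\mathcal Ra)_k\|^2\le m_k\sum_{j<k}P_{jk}p_j\|a_j\|^2$. This yields (3.7). □

In Lemma 3.1(ii), the bounds (3.6) give $|\gamma|_p\le C\|\hat g_0\|$. Hence, under (H), any two runs satisfy
$$\delta|\hat r^n|_\pi^2\le\|\hat v_0\|^2+C\|\hat g_0\|\,|\hat r^n|_\pi\quad\text{for all }n.\tag{3.8}$$
In particular, $|\hat r|_\pi<\infty$.

We now construct the smooth part of the residual sequence. Fix a run, $n\ge1$, and $\lambda\in(0,1]$. Put $\rho_0:=r_0$, and let $\rho_1,\ldots,\rho_n$ minimize
$$E_n:=\sum_{k=0}^{n-1}\frac{\|\rho_{k+1}-\rho_k\|^2}{\mu_k}+\lambda\sum_{k=1}^nh_k\|r_k-\rho_k\|^2 .$$
Write $f_n:=\rho_n$ for the last entry of this minimizer. Define the remainders and slopes
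$$\xi_k:=r_k-\rho_k\quad(0\le k\le n),\qquad\sigma_k:=\frac{\rho_{k+1}-\rho_k}{\mu_k}\quad(0\le k<n),$$
and extend both sequences by zero. Thus $\xi_0=0$ and $\sigma_n=0$. The optimality conditions are
$$\sigma_{k-1}-\sigma_k=\lambda h_k\xi_k,\qquad1\le k\le n.\tag{3.9}$$
For any sequence $u$, summation by parts gives
$$\ell(u):=\sum_{k=0}^{n-1}\langle\sigma_k,u_{k+1}-u_k\rangle=\lambda\sum_{k=1}^nh_k\langle\xi_k,u_k\rangle-\langle\sigma_0,u_0\rangle.\tag{3.10}$$

**Lemma 3.3.** *We have $\ell(2y+r)\le0$. Each $\rho_k$ with $1\le k\le n$ is a convex combination of $r_0,\ldots,r_n$, and also a convex combination of $f_k,\ldots,f_n$.*

*Proof.* For weights $c_i\ge0$ with positive sum,
$$\min_x\sum_ic_i\|x-z_i\|^2=\sum_{i<j}\frac{c_ic_j}{\sum_lc_l}\|z_i-z_j\|^2,$$
and the minimizer is a convex combination of the $z_i$. Use this identity to eliminate $\rho_1,\ldots,\rho_n$ from $E_n$, one at a time. It follows that each $\rho_k$ is a convex combination of $r_0,\ldots,r_n$, and that the minimum of $E_n$ is
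$$\Phi(r)=\sum_{0\le j<k\le n}c_{jk}\|r_j-r_k\|^2,$$
with coefficients $c_{jk}\ge0$ independent of $r$.

For real $\epsilon$, test the problem with data $r+\epsilon u$ at the point $\rho+\epsilon u$. This gives $\Phi(r+\epsilon u)\le\Phi(r)+2\epsilon\ell(u)+O(\epsilon^2)$. Since $\epsilon$ may have either sign,
$$\ell(u)=\sum_{j<k}c_{jk}\langle r_j-r_k,u_j-u_k\rangle .$$
For $u=2y+r$, each inner product equals $\|T(y_j)-T(y_k)\|^2-\|y_j-y_k\|^2\le0$.

Finally, let $1\le k<n$. Minimizing $E_k$ with its last variable fixed at $x$ gives $\kappa_k\|x-f_k\|^2$ plus a constant, where $\kappa_k>0$. Thus $\rho_k$ minimizes $\kappa_k\|x-f_k\|^2+\mu_k^{-1}\|\rho_{k+1}-x\|^2$, and lies on the segment between $f_k$ and $\rho_{k+1}$. Backward induction proves the last assertion. □

The following estimate is the central step.

**Lemma 3.4.** *There is an absolute constant $c_0\in(0,1]$ such that, under (H) and with $\lambda:=c_0\delta^2$, every run and every $n\ge1$ satisfy*
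$$\|\rho_n\|^2+\frac{\lambda\delta}{2}|\xi|_\pi^2\le\|r_0\|^2+\|e_0\|^2.\tag{3.11}$$

*Proof.* For now, let $\lambda\in(0,1]$ be arbitrary. Put $X:=|\xi|_\pi$, $Y:=|\sigma|_\pi$, and $K:=\|e_0\|$. By Lemma 3.2, $|\xi|_p\le X$ and $|\sigma|_p\le Y$. For $0\le k\le n$, define
$$U_k:=(1-2G_k)\rho_k+2\sum_{j<k}h_j\rho_j,\qquad\eta_k:=m_k\rho_k-g_k+(\mathcal R\xi)_k .$$
By (3.2),
$$2y_k+r_k=2v_0+(S\xi)_k+2q_k\eta_k+U_k .$$
Since $\ell$ vanishes on constant sequences, Lemma 3.3 gives
$$\ell(S\xi)+\ell(2q\eta)+\ell(U)\le0.\tag{3.12}$$
We bound the three terms from below.

*The first term.* We have $(S\xi)_0=0$, and (3.9) gives $\lambda\sum_kh_k\xi_k=\sigma_0$. By (3.10), (3.4), and (H),
$$\ell(S\xi)=\lambda^{-1}\|\sigma_0\|^2+\lambda Q(\xi)\ge\lambda^{-1}\|\sigma_0\|^2+\lambda\delta X^2.\tag{3.13}$$

*The second term.* The recursions for $m$, $g$, and $\mathcal R\xi$ give
$$q_0\eta_0=-e_0,\qquad\eta_{k+1}=q_k\eta_k+m_{k+1}\mu_k\sigma_k .$$
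Let $\beta_0:=0$ and $\beta_{k+1}:=q_k\beta_k+m_{k+1}\mu_k$. By Lemma 3.2,
$$0\le\beta_k=\sum_{j<k}P_{jk}m_{j+1}\mu_j\le C.$$
Induction using (3.9) shows that
$$\eta_k=-P_{0k}e_0+\beta_k\sigma_{k-1}+\lambda(\mathcal R(\beta\xi))_k,\qquad1\le k\le n.$$
Substitute $\sigma_{k-1}=\sigma_k+\lambda h_k\xi_k$ and use (3.6)–(3.7) to obtain
$$\Big(\sum_{k=1}^np_k\|\eta_k\|^2\Big)^{1/2}\le C(K+Y+\lambda X).$$
By (3.10), therefore,
$$\ell(2q\eta)=2\lambda\sum_{k=1}^np_k\langle\xi_k,\eta_k\rangle+2\langle\sigma_0,e_0\rangle\ge-C\lambda X(K+Y+\lambda X)-\lambda^{-1}\|\sigma_0\|^2-\lambda K^2.\tag{3.14}$$

*The third term.* By the definition of $\mu_k$,
$$U_{k+1}-U_k=\mu_k\big((1-2G_{k+1})\sigma_k+2\rho_k\big).$$
Consequently,
$$\langle\sigma_k,U_{k+1}-U_k\rangle=\|\rho_{k+1}\|^2-\|\rho_k\|^2+\mu_k(1-2G_{k+1}-\mu_k)\|\sigma_k\|^2 .$$
With $F_k:=G_k(1-G_k)$, expansion gives
$$\mu_k(1-2G_{k+1}-\mu_k)=h_k(1-h_k)-2p_km_k+F_k-F_{k+1}.$$
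Summing, we find
$$\ell(U)=\|\rho_n\|^2-\|r_0\|^2+Q(\sigma)-2\sum_{k=0}^{n-1}p_k\langle\sigma_k,m_k\sigma_k-(\mathcal R\sigma)_k\rangle+\sum_{k=0}^{n-1}(F_k-F_{k+1})\|\sigma_k\|^2 .$$

Another induction using (3.9) gives
$$m_k\sigma_k-(\mathcal R\sigma)_k=-\lambda h_km_k\xi_k-\lambda(\mathcal R(m\xi))_k,\qquad0\le k\le n.$$
By (3.7), the first sum in the formula for $\ell(U)$ is thus at most $C\lambda XY$ in absolute value. Since $F_0=0$ and $\sigma_n=0$, the second sum equals
$$\sum_{k=1}^nF_k\big(\|\sigma_k\|^2-\|\sigma_{k-1}\|^2\big)=-\lambda\sum_{k=1}^nh_kF_k\langle\xi_k,2\sigma_k+\lambda h_k\xi_k\rangle ,$$
and $h_k|F_k|\le Cp_k$. Applying (H) to $\sigma$, we conclude that
$$\ell(U)\ge\|\rho_n\|^2-\|r_0\|^2+\delta Y^2-C\lambda X(Y+\lambda X).\tag{3.15}$$

Combining (3.12)–(3.15) gives an absolute constant $C_1\ge1$ such that
$$\|\rho_n\|^2+\delta Y^2+\lambda\delta X^2\le\|r_0\|^2+\lambda K^2+C_1\lambda X(K+Y+\lambda X).$$
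The last term is at most $C_1\sqrt\lambda\,\big(2\lambda X^2+\tfrac12K^2+\tfrac12Y^2\big)$. The choice $\sqrt\lambda=\delta/(4C_1)$ now yields (3.11). □

We can now replace the lost monotonicity of the residual. No fixed point is needed for this.

**Theorem 3.1.** *Assume (H), and put $\Theta_k:=\|r_k\|+2\|e_k\|$. Then every run satisfies*
$$\|T(x_{n+1})-x_{n+1}\|\le\Theta_n\le C\delta^{-3/2}\,\Theta_i\qquad\text{for all }0\le i\le n.$$

*Proof.* The first inequality follows from
$$\|T(x_{k+1})-x_{k+1}\|\le\|x_{k+1}-y_k\|+\|T(y_k)-x_{k+1}\|=\|r_k\|.$$
Since $T-I$ is $2$-Lipschitz and $y_{k+1}-x_{k+1}=(1-q_{k+1})g_{k+1}$, it also follows that
$$\Theta_{k+1}\le\|r_k\|+2\|g_{k+1}\|\le(1+2p_k)\Theta_k\le\exp(2\pi_k)\,\Theta_k.\tag{3.16}$$

For the second inequality, we may take $i=0<n$, because (H) passes to tails and the initial points are arbitrary. Lemma 3.4, applied at each horizon $k\le n$, gives $\|f_k\|\le\Theta_0$. Hence, at horizon $n$, Lemmas 3.3 and 3.4 give
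$$\max_{0\le k\le n}\|\rho_k\|\le\Theta_0,\qquad|\xi|_\pi\le C\delta^{-3/2}\Theta_0.$$
For $1\le k\le n$, we have $g_k=P_{0k}e_0+(\mathcal R\rho)_k+(\mathcal R\xi)_k$. Lemma 3.2 thus gives $\|e_k\|\le C\delta^{-3/2}\Theta_0$, and so
$$\Theta_k\le\|\xi_k\|+C\delta^{-3/2}\Theta_0,\qquad0\le k\le n.\tag{3.17}$$

If $\pi_0+\cdots+\pi_{n-1}<1$, then (3.16) gives $\Theta_n\le\exp(2)\Theta_0$. Otherwise, let $j$ be the largest index with $\pi_j+\cdots+\pi_{n-1}\ge1$. This sum is at most $2$, and some $k\in\{j,\ldots,n-1\}$ satisfies $\|\xi_k\|\le|\xi|_\pi$. For this $k$, (3.16) and (3.17) give
$$\Theta_n\le\exp(4)\,\Theta_k\le C\delta^{-3/2}\Theta_0.\qquad\square$$

**Theorem 3.2.** *Assume (H).*

1. *If $\operatorname{Fix}T\ne\emptyset$, then every run started at rest satisfies (1.3) for all $n$.*
2. *If $\operatorname{Fix}T\ne\emptyset$ and $\Sigma_n\to\infty$, then every run converges weakly to a fixed point, and*
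$$\|T(x_{n+1})-x_{n+1}\|=o\big(\Sigma_n^{-1/2}\big).$$
3. *For each $n$, there is a rotation $T$ of the plane with $\operatorname{Fix}T=\{0\}$ such that the run started at rest from a unit vector satisfies*
$$\min_{0\le k\le n+1}\|T(x_k)-x_k\|\ge\frac{c}{\sqrt{1+\Sigma_n}}.$$
*If $\{\Sigma_n\}$ is bounded, there is such a rotation for which the run does not converge to the fixed point.*

*Proof.* Let $z\in\operatorname{Fix}T$, and apply (3.8) to the given run and the constant run $z$. We get $|r|_\pi<\infty$. If the run starts at rest, we get $\delta|r|_\pi^2\le\|x_0-z\|^2$. By (3.7),
$$|e|_\pi\le|g|_p\le C\big(|r|_\pi+\|g_0\|\big).$$
Thus $\sum\pi_k\Theta_k^2$ is finite, and it is at most $C\delta^{-1}\|x_0-z\|^2$ for a run started at rest.

(1) Here $\Theta_0=\|r_0\|\le2\|x_0-z\|$. By Theorem 3.1,
$$(1+\Sigma_n)\Theta_n^2\le C\delta^{-3}\Big(\Theta_0^2+\sum_{k=0}^n\pi_k\Theta_k^2\Big)\le C\delta^{-4}\|x_0-z\|^2 .$$
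Taking the infimum over $z$ proves (1.3).

(2) For $i<n$, Theorem 3.1 gives
$$(\Sigma_n-\Sigma_i)\Theta_n^2\le C\delta^{-3}\sum_{k>i}\pi_k\Theta_k^2 .$$
Letting $n\to\infty$ and then $i\to\infty$ shows that $\Sigma_n\Theta_n^2\to0$. This proves the rate. It also shows that $r_k$, $v_k-y_k$, and $x_{k+1}-y_k$ tend to zero.

Non-expansiveness gives $2\langle r_k,y_k-z\rangle\le-\|r_k\|^2$. Together with (3.2) and $h_k\le1$, this yields
$$\|v_{k+1}-z\|^2\le\|v_k-z\|^2+2p_k\|r_k\|\,\|g_k\|.$$
The last term is summable, so $\|v_k-z\|$ converges. By (F1), $\{v_k\}$ converges weakly to a fixed point, and hence so does $\{x_k\}$.

(3) Identify the plane with $\mathbb C$. Take $T(x)=\exp(\mathrm i\theta)x$ and $x_{-1}=x_0=1$, and put $\omega:=|\exp(\mathrm i\theta)-1|$. By (3.5),
$$|v_{k+1}|^2=1-Q(r^k)\le1.$$
The identities
$$y_k=q_kx_k+(1-q_k)v_k,\qquad x_{k+1}=q_kx_k+(1-q_k)v_{k+1}$$
then show that $|y_k|\le1$. Hence $|r_k|\le\omega$ and $|g_k|\le m_k\omega\le C\omega$. By Lemma 3.1(i), $|v_k|^2\ge1-\omega^2\Sigma_n$ for $k\le n+1$.

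Choose $\theta$ so that $\omega=c/\sqrt{1+\Sigma_n}$, with $c$ small. For $k\le n+1$, we obtain $|x_k|=|v_k-g_k|\ge1/2$ and $|T(x_k)-x_k|\ge\omega/2$. If $\{\Sigma_n\}$ is bounded, use $\sup_n\Sigma_n$ in the choice of $\omega$. Then $|x_k|\ge1/2$ for all $k$. □

The same estimates apply when $T$ has no fixed point. The next result extends to (1.2) a theorem of Baillon, Bruck, and Reich [23] on averaged operators, in the Hilbert space setting.

**Theorem 3.3.** *Assume (H) and $\inf\pi_k>0$. Let $\bar r$ be the element of least norm in the closure $D$ of the range of $T-I$. Then $T(y_k)-y_k\to\bar r$ in norm for every run.*

*Proof.* By (F3), $D$ is convex, so $\|u-\bar r\|^2\le\|u\|^2-\|\bar r\|^2$ for all $u\in D$. Given $\epsilon>0$, start a second run at rest from a point with $\|r_0'\|^2\le\|\bar r\|^2+\epsilon^2$. For this run, $\rho_n\in D$ by Lemma 3.3. Thus (3.11) gives
$$\|\rho_n-\bar r\|^2+\frac{\lambda\delta}{2}\pi_n\|r_n'-\rho_n\|^2\le\epsilon^2 .$$
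It follows that $\|r_n'-\bar r\|\le M\epsilon$ for all $n\ge1$, where $M$ depends only on $\delta$ and $\inf\pi_k$. By (3.8), $r_n-r_n'\to0$. Hence $\limsup\|r_n-\bar r\|\le M\epsilon$, and $\epsilon$ is arbitrary. □

**Corollary 3.1.** *Let $\operatorname{Fix}T\neq\emptyset$. However its parameters are selected, Algorithm 1 satisfies*
$$\|T(x_{n+1})-x_{n+1}\|\le\frac{C}{\delta^{2}}\operatorname{dist}(x_0,\operatorname{Fix}T)\Big(1+\sum_{k=0}^n\alpha_k(1-\alpha_k)\Big)^{-1/2}.$$
*It converges weakly to a fixed point whenever $\sum\alpha_k(1-\alpha_k)=\infty$.*

*Proof.* Apply Proposition 3.2(1) and Theorem 3.2 to the parameters actually selected, and use $w_k\ge1$. □

**Corollary 3.2.** *Assume (2.1) together with (2.2) or (2.3). Then every run satisfies $T(y_k)-y_k\to\bar r$. If $\operatorname{Fix}T\ne\emptyset$, then $\|T(x_n)-x_n\|=o(n^{-1/2})$.*

*Proof.* By (2.1), $\inf\pi_k>0$. Apply Theorems 3.2(2) and 3.3 from the index $k_0$ of Proposition 3.2(3). □

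**Remark 3.1.** Three examples show the range of these results.

(a) Suppose that $\alpha,t\in(0,1)$ and $\alpha t(1+t)<(1-\alpha)(1-t)^2$. This is the region obtained in [11] for constant parameters. Then (3.1) holds for all sequences with $0<\alpha_k\le\alpha$ and $0\le t_k\le t$, with
$$\delta=1-\frac{\alpha t(1+t)}{(1-\alpha)(1-t)^2}.$$

(b) With $t=1/4$ and $\delta=7/27$, condition (3.1) holds whenever $t_{k+1}\le\frac14\min\{1,\alpha_k^{-1}-1\}$. Here $\{\alpha_k\}$ may accumulate at both $0$ and $1$.

(c) For Nesterov-type factors $t_k=k/(k+a)$ with $a>1$, we have $w_k=(k+a)/(a-1)$. Proposition 3.2(2) admits $\alpha_k=1/(4w_k^2)$. For this choice, the worst-case residual has exact order $(\log n)^{-1/2}$.

**Remark 3.2.** The momentum term in $\Theta_k$ cannot be omitted. Take $T=-I$ on $\mathbb R$, $t_k\equiv1/4$, $\alpha_k\equiv2/5$, and $x_{-1}=x_0=1$. Then (H) holds, but $y_1=0$ and $y_2=-1/20$, so $r_1=0\ne r_2$.

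**Remark 3.3.** The energy estimates in [11, 12, 13] compare the iterates only with fixed points. Such comparisons cannot prove (1.3), even for $t_k\equiv0$ and $\alpha_k\equiv1/2$. Indeed, fix $n\ge1$ and put $x_k=(1-\frac1{2n})^k$ for $k\le n$. Let $T(x)=\phi(x)x$, where $\phi:\mathbb R\to[0,1)$ is continuous, equals $1-1/n$ at $x_0,\ldots,x_{n-1}$, and vanishes at $x_n$. Then $|T(x)|\le|x|$ for all $x$ and the $x_k$ are the KM iterates, yet $|T(x_n)-x_n|\ge1/2$.

## 4. Conclusions

Under the Hardy inequality (H), we extended the divergent-series theorem and the last-iterate estimate of the KM iteration to its inertial version. The parameters need not be monotone, and the estimate has the correct order for each admissible choice. We did not optimize the factor $C\delta^{-2}$ or treat the boundary case $\delta=0$. Assumption (H) is necessary for the contractivity property (3.3), but we do not claim that it is necessary for convergence.

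## Appendix

**Proof of Proposition 3.1.** If (H) holds, then (3.3) follows from Lemma 3.1.

Conversely, assume (3.3). Let $a$ be a real sequence supported in $\{0,\ldots,n\}$, and let $\epsilon>0$ be small. Run (1.2) in $\mathbb C$ from rest at $1$, replacing $T$ at step $k$ by multiplication by $\exp(\mathrm i\epsilon a_k)$. Mark the resulting quantities by tildes. For $k\le n$, we have $\tilde y_k=1+O(\epsilon)$ and $\tilde r_k=\mathrm i\epsilon a_k+O(\epsilon^2)$. The computation proving (3.5) gives
$$|\tilde v_{n+1}|^2+Q(\tilde r^n)=1.$$

Next, run (1.2) in $\mathbb R$ from rest at $1$ for the map $u\mapsto(1-\epsilon)u$. Its extrapolated points are
$$u_k=1-\epsilon(\mu_0+\cdots+\mu_{k-1})+O(\epsilon^2).$$
For small $\epsilon$, the points $u_0,\ldots,u_n$ are distinct. For $\zeta>0$ and $k\le n$, define in $\mathbb R\times\mathbb C$
$$T(u_k,0):=\big((1-\epsilon)u_k,0\big),\qquad T(u_k,\zeta\tilde y_k):=\big((1-\epsilon)u_k,\ \zeta\exp(\mathrm i\epsilon a_k)\tilde y_k\big).$$
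This map preserves the distance between the two points with the same index. For small $\zeta$, it decreases the distances between points with different indices. By (F2), it has a non-expansive extension.

Apply (3.3) to the runs started at rest from $(1,0)$ and $(1,\zeta)$. This gives $\delta|\tilde r^n|_\pi^2\le Q(\tilde r^n)$. Divide by $\epsilon^2$ and let $\epsilon\to0$ to obtain $\delta|a|_\pi^2\le Q(a)$. By Lemma 3.1(i), this is (H). □

**Proof of Proposition 3.2.** Let $a,b$ be as in (H).

(1) Since $w_k\le1/(1-t)$, we have
$$q_k=\frac{t_{k+1}w_{k+1}}{1+t_{k+1}w_{k+1}}\le\frac{t_{k+1}}{1-t+t_{k+1}}\le t.$$
The sum $B:=\sum_kw_kt_kb_k^2=\sum_kq_kw_kb_{k+1}^2$ is finite, because $b$ eventually decays geometrically. By convexity, $b_{k+1}^2\le t_kb_k^2+\alpha_k^2a_k^2/(1-t)$. Hence
$$B\le tB+\frac1{1-t}\sum_kq_kw_k\alpha_k^2a_k^2 .$$
Using (3.1), we conclude that
$$\sum_kw_kt_k(1+t_k)b_k^2\le\frac{1+t}{(1-t)^2}\sum_kq_k\alpha_kh_ka_k^2\le(1-\delta)\sum_k\pi_ka_k^2 .$$

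(2) Put $\kappa:=(1-\delta)/2$. The hypothesis says that $h_k\le\kappa(1-q_k)$. By telescoping, $\sum_{j<k}P_{jk}h_j\le\kappa$ and $\sum_{k>j}P_{jk}h_k\le\kappa$. Using $2|a_ja_k|\le a_j^2+a_k^2$, we get
$$Q(a)\ge\sum_kh_k\big(1-\kappa(1-q_k)-2\kappa q_k\big)a_k^2\ge\delta\sum_kh_ka_k^2\ge\delta|a|_\pi^2 .$$

(3) For all real $u,u'$,
$$(u'-t_ku)^2\ge(1-t_k)u'^2-t_k(1-t_k)u^2,\qquad(u'-t_ku)^2\ge(1-\vartheta)u'^2-(\vartheta^{-1}-1)t_k^2u^2 .$$
Put $c_k:=s_{k-1}(1-t_{k-1})$ under (2.2), and $c_k:=(1-\vartheta)s_{k-1}$ under (2.3). In either case, $\{c_k\}$ is bounded and
$$s_k\alpha_k^2a_k^2-t_k(1+t_k)b_k^2\ge c_{k+1}b_{k+1}^2-c_kb_k^2+\varepsilon b_k^2 .$$
By (2.1), $\{w_k\}$ converges. So there is $k_0\ge1$ such that $|w_k-w_{k-1}|c_k\le\varepsilon w_k/2$ for $k\ge k_0$. Suppose that $a_k=0$ for $k<k_0$, so that $b_{k_0}=0$. Multiply the last inequality by $w_k$ and sum over $k\ge k_0$. Since $w_ks_k\alpha_k^2=\pi_k$ and $t_k(1+t_k)\le2$,
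$$\sum_k\pi_ka_k^2\ge\sum_kw_kt_k(1+t_k)b_k^2+\frac\varepsilon2\sum_kw_kb_k^2\ge\Big(1+\frac\varepsilon4\Big)\sum_kw_kt_k(1+t_k)b_k^2 .$$
Thus the parameters with indices $k\ge k_0$ satisfy (H) with $\delta=\varepsilon/(4+\varepsilon)$. □
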